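# When does feature learning change the function space?

Claude

*Autonomous unpublished manuscript*

## Abstract

The first layer of a wide two-layer ReLU network defines a reproducing kernel Hilbert space. Replacing the trained weights by a spiked Gaussian changes the norm of this space but none of its elements. We study the exact gradient update in fixed dimension $d$ and find a dichotomy. Gradient flow and small gradient steps leave the space unchanged at every finite time, whereas one large step enlarges it. When the target depends on an $r$-dimensional subspace, the neurons form a caustic on that subspace, and the network then approximates as if the input dimension were $r+1$.

For a link function of Sobolev regularity $s\le (r+3)/2$, the exponent of the squared error in the width improves from exactly $2s/d$ to at least $2s/(r+1)$. For links with $s$ derivatives, one step of constant size, followed by least squares with fresh biases, has risk $\tilde{\mathcal O}(N^{-2s/(2s+r+1)})$ from $2N$ samples. These results cover bounded single-index links and bounded square-integrable multi-index links, whatever their information exponent. For single-index targets they are sharp: we identify the new space up to a logarithm, and prove that the exponent jumps at an explicit critical step size.

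## 1 Introduction

A wide two-layer network carries a function space with it. If its neurons $\theta$ have law $\mu$, the functions obtained by refitting the second layer at finite $\ell_2$ cost form the reproducing kernel Hilbert space (RKHS) of
$$k(x,x')=\int\sigma(\theta\cdot\tilde x)\,\sigma(\theta\cdot\tilde x')\,d\mu(\theta),\qquad \tilde x=(x,1).$$
Random feature models keep $\mu$ at its initial value. For the ReLU in dimension $d$, the space is then locally the Sobolev space $H^{(d+3)/2}$. A function therefore needs about $d/2$ derivatives to belong to it, even if it depends on one coordinate. The Barron space, which is the union of these spaces over all $\mu$, does adapt to such structure (Bach, 2017). One hopes that training carries the network from the initial space to a better one.

Lobo et al. (2026) made this concrete for the first gradient step. They approximate the updated weights by a Gaussian with a spike along the target direction, and describe the leading eigenspaces of the resulting kernel. For the ReLU and any given $d$, however, nondegenerate centered Gaussians have comparable angular densities. The spiked kernel thus has the same RKHS as the initial kernel, with a different norm. This leaves a basic question:

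> *Can gradient descent add new functions to the space, and if so, which ones?*

We answer it without approximating the gradient. If the target depends on a subspace $V$ of dimension $r$, one step multiplies the whole component of a weight orthogonal to $V$ by a single scalar. For a large step, this scalar passes through zero as the neuron varies. One coincidence then removes $d-r$ coordinates at once, much as a lens gathers rays on its axis. We prove three things.

**1. Small steps only change the norm.** In Section 3 we show that gradient flow, and any finite number of small steps, preserve the RKHS and the decay of its eigenvalues (Theorem 3.1).

**2. One large step creates a new space.** In Section 4 we locate a critical step size $\eta_*$, independent of $d$. There, the fraction of neurons within angle $h$ of $V$ jumps from order $h^{d-r}$ to order $h$, and above it the RKHS is strictly larger (Theorem 4.2). With fresh biases, the smoothness required of a function of the relevant variables drops from $(d+3)/2$ to $(r+4)/2$ (Theorems 4.3 and 4.4).

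**3. The scaling exponents no longer depend on $d$.** In Section 5 we prove that a finite network, trained by one empirical gradient step and least squares, attains the nonparametric rate of dimension $r+1$ up to logarithms (Theorem 5.1). Matching lower bounds determine the width exponent after small steps and, for single-index targets, on both sides of $\eta_*$ (Theorem 5.2).

### 1.1 Related works

One-step feature learning was studied by Ba et al. (2022), Damian et al. (2022) and Dandi et al. (2023). Precise asymptotics followed in Moniri et al. (2023), Cui et al. (2024) and Dandi et al. (2024). Zhang et al. (2025) and Moniri and Hassani (2026) consider further steps. These works treat polynomial links or the limit $d\to\infty$. They determine how the sample size grows with $d$, while we ask how fast the error decays for a link of finite smoothness.

Dimension-free rates for such links have been obtained by minimizing a variation norm (Bach, 2017), by tying all neurons to one direction (Bietti et al., 2022), and by running many steps with weight decay (Mousavi-Hosseini et al., 2023). The last work exploits the same structure of the gradient on $V^\perp$ as we do. Bordelon et al. (2025) predict improved exponents from feature learning in a solvable model. We know of no earlier proof that a bounded number of unregularized steps enlarges the RKHS enough to remove $d$ from the exponent.

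Several of our tools are borrowed. Invariant cones and degree arguments for mean-field dynamics appear in Chizat and Bach (2018) and Wojtowytsch (2020). Yang et al. (2025) show that small steps act on neurons by bi-Lipschitz maps, and that large steps need not. The Sobolev description of the initial space, and its approximation rates, are in Bach (2017) and Liu et al. (2025). We also use the Radon-transform view of ReLU networks (Ongie et al., 2020) and a bound for functions with scattered zeros (Narcowich et al., 2005). Caustics of maps of the form identity plus gradient are classical in cosmology (Zel'dovich, 1970).

## 2 Problem Setting and Preliminaries

We observe $n+N$ independent samples from the multi-index model
$$y=f^*(x)+\varepsilon,\qquad f^*(x)=g(x_V),\qquad x\sim\gamma=\mathcal N(0,I_d).$$
Here $x_V$ and $x_\perp$ are the projections on a subspace $V$ of dimension $r$ and on $V^\perp$. The noise is independent, centered and sub-Gaussian. When $r=1$ we write $V=\mathbb Rw^*$ with $|w^*|=1$. The network is $f(x)=\frac1m\sum_{j}a_j\sigma(\theta_j\cdot\tilde x)$, with $\theta_j=(w_j,b_j)$ and $\sigma(t)=\max(t,0)$.

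**Assumption 2.1 (Main assumptions).**

1. **(Initialization)** The parameters are independent, with $\theta_j^0\sim\mu_0=\mathrm{Unif}(\mathbb S^d)$ and $a_j^0\sim\mathrm{Unif}[-1,1]$.
2. **(Nonparametric regime)** The dimension, the target and the step sizes are fixed while $m,n,N$ grow.
3. **(Target)** We have $1\le r\le d-2$, and $g$ is bounded and not almost everywhere constant.

This assumption is in force throughout, except in Remark 4.5 and Proposition 5.3.

A neuron has *direction* $\omega=w/|w|$ and *offset* $\tau=-b/|w|$. We identify $(\omega,\tau)$ with $(\omega,-\tau)/\sqrt{1+\tau^2}\in\mathbb S^d$. Then $\mu_0=\nu_0\otimes p$, where $\nu_0=\mathrm{Unif}(\mathbb S^{d-1})$ and $p(\tau)\propto(1+\tau^2)^{-(d+1)/2}$. Training has two stages.

- On the first $n$ samples, take one gradient step on the squared loss:
$$\theta_j^1=\theta_j^0+\frac{\eta a_j^0}{n}\sum_{i=1}^n\big(y_i-f(x_i)\big)\,\sigma'(\theta_j^0\cdot\tilde x_i)\,\tilde x_i.\tag{2.1}$$
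- Keep the directions $\omega_j^1$ and draw fresh offsets $\tau_j\sim p$. On the other $N$ samples, run least squares over the span of the functions $\sigma(\omega_j^1\cdot x-\tau_j)$. Clip the result at a fixed level $L\ge\|g\|_\infty$ to obtain $\hat f$.

Biases are also redrawn in Damian et al. (2022). A constant $\eta$ corresponds to the step size $\Theta(d)$ in the normalization of Lobo et al. (2026), whose spectral analysis stops short of that scale.

Function spaces are attached to the infinite-width population dynamics, in which we train both layers. Put $f_t(x)=\mathbb E[a^t\sigma(\theta^t\cdot\tilde x)]$, so that $f_0=0$, and $\Phi_t(\theta)=\mathbb E_x[(f^*-f_t)(x)\,\sigma(\theta\cdot\tilde x)]$. Then
$$\theta^{t+1}=\theta^t+\eta_ta^t\nabla\Phi_t(\theta^t),\qquad a^{t+1}=a^t+\eta_t\Phi_t(\theta^t),\tag{2.2}$$
with $\eta_0=\eta$. Gradient flow is the continuous-time version.

Let $k_t$ be the kernel of the law of $\theta^t$, and $\mathcal H_t$ its RKHS. Let $\mu_t$ be the law of $\theta^t/|\theta^t|$, and $\nu_t$ the law of the direction. With fresh offsets the neuron law is $\tilde\mu_t=\nu_t\otimes p$, and its RKHS is $\tilde{\mathcal H}_t$.

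**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\gamma)$, and $\|f\|_*=\sup_x|f(x)|/|\tilde x|$. The standard normal density is $\varphi$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Constants $c,C>0$ may depend on all fixed quantities, including $d$, and $\tilde{\mathcal O}$ hides logarithms. Fix a smooth radial cutoff $\chi$, equal to one on the unit ball and to zero outside radius two, and put $\chi_T=\chi(\cdot/T)$.

We call $g$ *$s$-smooth* if $\|\chi_Tg\|_{H^s}\le CT^C$ for $T\ge1$. This covers $H^s(V)$ and, for $s=1$, bounded Lipschitz functions. We say that $g$ has *regularity* $s$ if it is $s'$-smooth for all $s'<s$ and lies in $H^{s'}_{\rm loc}$ for no $s'>s$.

## 3 Feature learning as a change of norm

We begin with what small steps cannot do. The proof is in Appendix C.1.

**Theorem 3.1.** *There are $c_d,C_d>0$, depending only on $d$, with the following property. Call step $j$ small if $\eta_j\|f^*-f_j\|_*\le c_d$. After $t$ small steps,*
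$$K^{-1}\mu_0\le\mu_t\le K\mu_0,\qquad K^{-1}k_0\preceq k_t\preceq Kk_0,$$
*where $K=C_d\exp\big(C_d\sum_{j<t}\eta_j\|f^*-f_j\|_*\big)$. The same holds for gradient flow at every finite time, with the sum replaced by an integral, which is finite. In both cases $\mathcal H_t=\tilde{\mathcal H}_t=\mathcal H_0$, with equivalent norms.*

**Remark 3.2.** By the min-max principle, each eigenvalue of the integral operator of $k_t$ stays within a factor $K$ of its initial value. For the ReLU, this extends the eigenvalue comparison of Lobo et al. (2026) to the exact dynamics at all finite times. The factor $K$ may be large, so small steps can still improve constants considerably.

## 4 Feature learning as a caustic

### 4.1 The exact update

Let $u=\omega_V$. For $|u|<1$, define
$$Q(u,t)=\mathbb E[f^*(x)\mid\omega\cdot x=t],\qquad\Psi(u,\tau)=\int_\tau^\infty(t-\tau)\,\varphi(t)\,Q(u,t)\,dt.$$
Since $Q(u,t)$ is the mean of $g$ under $\mathcal N(tu,I_r-uu^\top)$, neither function depends on $d$.

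**Lemma 4.1.** *If $w_\perp\ne0$, the first step of (2.2) sends the weight of the neuron $(a,w,b)$ to*
$$w^1=(1+\eta a\kappa)\,w+\eta aD,\qquad\kappa=\frac{\varphi(\tau)Q(u,\tau)}{|w|},\qquad D=\nabla_u\Psi(u,\tau)\in V.\tag{4.1}$$
*The function $D$ is real-analytic in $(u,\tau)$ and is not identically zero.*

The proof is in Appendix A.1. Rank-one approximations keep the leading part of $D$ and discard $\kappa$. The discarded term is the one that matters here, because $w^1\in V$ whenever $\eta a\kappa=-1$. This becomes possible at the step size $\eta_*$ given by
$$\frac1{\eta_*}=\sup_{|u|<1,\ \tau\in\mathbb R}\sqrt{1+\tau^2}\,\varphi(\tau)\,|Q(u,\tau)|\in(0,\infty).$$

**Theorem 4.2.** *As $h\to0$,*
$$\nu_1\big(|\omega_\perp|\le h\big)\asymp\begin{cases}h^{d-r}&\text{if }\eta<\eta_*,\\ h&\text{if }\eta>\eta_*.\end{cases}$$
*If $\eta>\eta_*$, then $\mathcal H_1\supsetneq\mathcal H_0$.*

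The strict inclusion concerns the trained neurons themselves, with no redrawn biases. See Appendix C.2 for the proof.

### 4.2 The shape of the caustic

Let $(v,\rho)$ be uniform on the unit sphere of $V\times\mathbb R$, and let $e$ be an independent uniform unit vector of $V^\perp$. Denote by $\nu_V$ the law of $v+\rho e$. It is the uniform law on directions in dimension $r+1$, revolved around $V$, and
$$\frac{d\nu_V}{d\nu_0}(\omega)\propto|\omega_\perp|^{-(d-r-1)}.$$
We call the first step *focusing* if, for some $c>0$,
$$\mathbb P\big(\omega^1\in E,\ |w^1|\ge c\big)\ge c\,\nu_V(E)\quad\text{for all Borel }E\subset S_+.\tag{4.2}$$
Here $S_+=\mathbb S^{d-1}$, except that for $r=1$ we also allow a hemisphere centered at $w^*$ or $-w^*$.

Let $\bar g$ be the convolution of $g$ with $\mathcal N(0,I_r)$. We say that $g$ *has a peak* if, possibly after changing its sign, there is a bounded connected open set $O\subset V$ such that $\bar g\neq0$ on $\bar O$ and $\max_{\bar O}\bar g>\max_{\partial O}\bar g$.

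Every nonzero $g\in L^2(V,dz)$ has a peak. Indeed, $\bar g$ is nonzero and vanishes at infinity, so we can take the component of $\{\bar g>\frac12\max\bar g\}$ containing a maximizer. A strict local extremum of $\bar g$ with nonzero value also gives a peak.

**Theorem 4.3.** *If $r=1$, every step of size $\eta>\eta_*$ is focusing. For any $r$, if $g$ has a peak, there is $\eta_g<\infty$, independent of $d$, such that every step of size $\eta\ge\eta_g$ is focusing.*

The proof is in Appendix C.3.

### 4.3 The new function space

Define the anisotropic Sobolev space
$$\mathcal W_V=\Big\{F:\ \int\langle\xi\rangle^{r+4}\,\langle\xi_\perp\rangle^{d-r-1}\,|\hat F(\xi)|^2\,d\xi<\infty\Big\}.$$
Define $\mathcal W_V^{\log}$ in the same way, with the weight divided by $\log(2+|\xi|)$.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^d$ be a ball. After a focusing step, $\mathcal W_V|_\Omega\subset\tilde{\mathcal H}_1|_\Omega$. If $r=1$, then*
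$$\mathcal W_V|_\Omega\subset\tilde{\mathcal H}_1|_\Omega\subset\mathcal W^{\log}_V|_\Omega.$$

The proof is in Appendix C.4. The initial space has weight $\langle\xi\rangle^{d+3}$. After the step, $d-r-1$ of these powers penalize only oscillation orthogonal to $V$. Taking $F=G(x_V)\chi_T(x_\perp)$ shows that the new space locally contains $G(x_V)$ for *every* $G\in H^{(r+4)/2}(V)$. The gain thus extends to all tasks on the same subspace.

**Remark 4.5.** If $(a,w,b)$ is a nondegenerate centered Gaussian, then $(\theta/|\theta|,\eta a/|\theta|)$ has a density bounded below on compact sets, even on the event $1\le|\theta|\le2$. By homogeneity, every $\eta>0$ is then focusing for the links of Theorem 4.3: some neurons always take a large step.

## 5 Consequences for scaling laws

We return to the finite network and the empirical gradient (2.1). The proofs for this section are in Appendices C.5 to C.7.

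**Theorem 5.1.** *Let the step be focusing, and let $g$ be $s$-smooth with $0<s\le(r+3)/2$. For $n\ge m\geq 2$ and $N\geq2$,*
$$\mathbb E\|\hat f-f^*\|^2\le C\,m^{-\frac{2s}{r+1}}\log^Cm+C\,\frac{m\log N}{N}.$$
*In particular, $n=N$ and $m=\lceil N^{(r+1)/(2s+r+1)}\rceil$ give*
$$\mathbb E\|\hat f-f^*\|^2=\tilde{\mathcal O}\big(N^{-\frac{2s}{2s+r+1}}\big).$$

When $V$ is known, the minimax rate is $N^{-2s/(2s+r)}$ (Stone, 1982). One step therefore comes within one dimension of the oracle rate, without estimating $V$.

To compare training regimes, draw $m$ independent neurons from a law $\mu$ on $\mathbb S^d$. Let $\mathcal E_m(\mu)$ be the expected squared distance from $f^*$ to their span. It bounds from below the risk of every method of fitting the second layer. The *width exponent* is
$$\alpha(\mu)=\sup\{\alpha:\mathcal E_m(\mu)=\mathcal O(m^{-\alpha})\}.$$

**Theorem 5.2.** *Let $g$ have regularity $s\in(0,(r+3)/2]$.*

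1. *After finitely many small steps, or gradient flow for a finite time, $\alpha(\mu_t)=\alpha(\tilde\mu_t)=2s/d$.*
2. *After one focusing step, $\alpha(\tilde\mu_1)\ge2s/(r+1)$.*
3. *If $r=1$, then $\alpha(\tilde\mu_1)=2s/d$ for $\eta<\eta_*$, and $\alpha(\tilde\mu_1)=s$ for $\eta>\eta_*$.*

**Example.** The link $g=\operatorname{sign}$ has regularity $1/2$. For $\tau\neq0$ we have $\sup_u|Q(u,\tau)|=1$, so $\eta_*=\sqrt{2\pi}$. In every dimension $d\ge3$, the width exponent is $1/d$ for $\eta<\sqrt{2\pi}$ and $1/2$ for $\eta>\sqrt{2\pi}$.

The constants above may grow exponentially with $d$, but the mechanism does not require this. For the links and Gaussian weights of Lobo et al. (2026), a larger step gives a bound that is uniform in $d$. We have not optimized its exponents.

**Proposition 5.3.** *Let $r=1$, and let $g$ be bounded and Lipschitz, with $\mathbb Eg(Z)=0$ and $\mathbb Eg'(Z)\ne0$ for $Z\sim\mathcal N(0,1)$. Take $w_j^0\sim\mathcal N(0,I_d/d)$, let $a_j^0$, $b_j^0$ and the fresh offsets be standard normal, and set $\eta=\sqrt d$. There is $C$, independent of $d$, such that for all $d\ge C$ and $\epsilon\in(0,1/2)$,*
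$$m=\lceil\epsilon^{-11}\rceil,\quad n\ge d\,\epsilon^{-6},\quad N\ge\epsilon^{-14}\quad\Longrightarrow\quad\mathbb E\|\hat f-f^*\|^2\le C\epsilon^2.$$

## 6 Conclusion

Small steps move neurons by bi-Lipschitz maps, which only change the norm of the function space. A large step folds the neuron distribution across the relevant subspace. The resulting caustic adds new functions and replaces $d$ by $r+1$ in the scaling laws.

Several questions remain open. For $r\ge2$ we have not treated links without a peak, nor shown that $2s/(r+1)$ is the exact exponent. Our improved rates use fresh biases. Our negative results concern the infinite-width population dynamics at a fixed horizon, and do not exclude gains from training times that grow with the width.

## A Properties of the Exact Update

### A.1 Proof of Lemma 4.1

Let $\bar\sigma=\sigma*\varphi$, so that $\bar\sigma''(t)=\bar\sigma(t)-t\bar\sigma'(t)=\varphi(t)$. Integrating out $x_\perp$ gives
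$$\Phi_0(w,b)=\mathbb E\Big[g(x_V)\,|w_\perp|\,\bar\sigma\Big(\frac{w_V\cdot x_V+b}{|w_\perp|}\Big)\Big].$$
Hence $\partial\Phi_0/\partial|w_\perp|=|w_\perp|\,\partial_b^2\Phi_0$. Since $\Phi_0=|w|\Psi(u,\tau)$, we also have $\partial_b^2\Phi_0=\kappa$. Therefore $\nabla_w\Phi_0-\kappa w$ lies in $V$. This vector is $0$-homogeneous in $\theta$. Differentiating along $w_V=u$, $|w_\perp|=\sqrt{1-|u|^2}$ identifies it with $\nabla_u\Psi$, which proves (4.1).

The function $\bar\sigma$ is entire, with $|\bar\sigma(\zeta)|\le C(1+|\zeta|)^2e^{(\operatorname{Im}\zeta)^2/2}$. The expectation above thus converges locally uniformly for complex $(u,\tau)$ near any real point with $|u|<1$. So $\Psi$ is real-analytic.

Finally, as $\tau\to\infty$, the law $\mathcal N(tz/\tau,I_r-zz^\top/\tau^2)$ tends to $\mathcal N(z,I_r)$ in total variation, uniformly for bounded $z$ and $t\in[\tau,\tau+1]$. The normalized weight $(t-\tau)_+\varphi(t)$ concentrates on that interval. Hence, locally uniformly in $z\in V$,
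$$Q(z/\tau,\tau)\to\bar g(z),\qquad\frac{\Psi(z/\tau,\tau)}{\bar\sigma(-\tau)}\to\bar g(z).\tag{A.1}$$
Gaussian convolution is injective, so $\bar g$ is not constant. Thus $Q\not\equiv0$ and $D\not\equiv0$. ∎

### A.2 Regularity of the potential

**Lemma A.1.** *Let $\Phi^\phi(\theta)=\mathbb E[\phi(x)\sigma(\theta\cdot\tilde x)]$. With $C$ depending only on $d$, and for $\theta,\theta'\ne0$,*
$$|\nabla\Phi^\phi(\theta)|\le C\|\phi\|_*,\qquad|\nabla\Phi^\phi(\theta)-\nabla\Phi^\phi(\theta')|\le C\|\phi\|_*\frac{|\theta-\theta'|}{|\theta'|},$$
*and $\|\Phi^\phi\|_{H^{(d+3)/2}(\mathbb S^d)}\le C\|\phi\|$.*

*Proof.* Under $x\mapsto\zeta=\tilde x/|\tilde x|$, the measure $|\tilde x|^2\gamma(dx)$ has a density with respect to $\mu_0$ proportional to $|\tilde x|^{d+3}e^{-|x|^2/2}$ on the upper hemisphere. This density is bounded.

We have $\nabla\Phi^\phi(\theta)=\mathbb E[\phi(x)\,\tilde x\,\mathbf 1\{\theta\cdot\zeta>0\}]$. The indicators for $\theta$ and $\theta'$ differ on a set of $\mu_0$-measure $\angle(\theta,\theta')/\pi\le|\theta-\theta'|/|\theta'|$. This gives the first two bounds.

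The same change of variables gives $\Phi^\phi(\theta)=\int\tilde\phi(\zeta)\sigma(\theta\cdot\zeta)\,d\mu_0(\zeta)$ with $\|\tilde\phi\|_{L^2(\mu_0)}\le C\|\phi\|$. This transform multiplies spherical harmonics of degree $\ell$ by $\mathcal O(\ell^{-(d+3)/2})$ (Bach, 2017, Appendix D), which gives the third bound. ∎

## B Technical Lemmas and their proofs

### B.1 Lipschitz images

**Lemma B.1.** *Let $A,B$ be Borel subsets of $\mathbb R^k$ or of $\mathbb S^k$. If $F$ is $\Lambda$-Lipschitz on $A$ and $F(A)\supset B$, then $F_\#(\mathrm{vol}|_A)\ge\Lambda^{-k}\,\mathrm{vol}|_B$.*

*Proof.* For $E\subset B$ we have $E=F(F^{-1}E)$, so $\mathrm{vol}(E)\le\Lambda^k\mathrm{vol}(F^{-1}E)$. ∎

### B.2 Ridge decomposition

Let $F\in L^2(\mathbb R^k)$ with $\hat F\in L^1$, and let $S$ be the unit sphere of $\mathbb R^k$ or a hemisphere. Fourier inversion in polar coordinates gives
$$F(x)=\int_SF_\omega(\omega\cdot x)\,d\omega,\qquad\hat F_\omega(\rho)=c\,|\rho|^{k-1}\hat F(\rho\omega).$$
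By Plancherel's theorem, for every even weight $W\ge0$,
$$\int_S\|F_\omega\|_{H^2(\mathbb R)}^2\,W(\omega)\,d\omega=C\int|\xi|^{k-1}\langle\xi\rangle^4\,W(\xi/|\xi|)\,|\hat F(\xi)|^2\,d\xi.\tag{B.1}$$
We will also use that $G(t)=\int G''(\tau)\sigma(t-\tau)\,d\tau$ for compactly supported $G\in H^2(\mathbb R)$.

### B.3 Approximation by neurons in a thin tube

Put $\Sigma=S_+\cap V$ and $M_T=\{(\omega,\tau):\omega\in\Sigma,\ |\tau|\le2T\}$. This is part of an $r$-dimensional great sphere of $\mathbb S^d$.

**Lemma B.2.** *Let $g$ be $s$-smooth with $0<s\le(r+3)/2$. There is $\delta>0$ such that the following holds for $T\ge1$ and $h\le\delta$. Suppose that every point of $\mathbb S^d$ within distance $h$ of $M_T$ is within $\delta h$ of one of $\theta_1,\dots,\theta_m\in\mathbb S^d$. Then the distance from $f^*$ to the span of these neurons is at most $CT^C(h^s+h^{-C}e^{-T^2/8})$.*

*Proof.* It suffices to bound $\mathbb E[\phi f^*]$ for $\phi$ of unit norm and orthogonal to the span. For such $\phi$, the function $\Phi^\phi$ vanishes at every $\theta_j$.

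**The potential is small on $M_T$.** Let $q=(d+3)/2$, and let $[\,\cdot\,]_{q,B}$ be the top-order Sobolev–Slobodeckij seminorm on a ball $B\subset\mathbb R^d$. Since $q>d/2+1$, on the unit ball we have $\mathrm{Lip}(F)\le C(\sup|F|+[F]_{q,B})$. If the zeros of $F$ are $\delta'$-dense, then $\sup|F|\le\delta'\,\mathrm{Lip}(F)$. For small $\delta'$ this yields $\sup|F|\le C[F]_{q,B}$. On a ball of radius $ch$, rescaling gives
$$\sup_B|F|\le Ch^{3/2}[F]_{q,B}.$$

In finitely many charts, cover $M_T$ by balls $B_i$ of radius $ch$, centered on $M_T$ and with bounded overlap. For small $\delta$, the last inequality applies to $\Phi^\phi$ on each ball. By Lemma A.1,
$$\int_{M_T}(\Phi^\phi)^2\le C\sum_ih^r\,h^3\,[\Phi^\phi]^2_{q,B_i}\le Ch^{r+3}.\tag{B.2}$$

**The target is close to an integral over $M_T$.** Let $F$ be the part of $\chi_Tg$ with frequencies at most $1/h$. Then
$$\|\chi_Tg-F\|_{L^2(V)}\le CT^Ch^s,\qquad\|F\|_{H^{(r+3)/2}}\le A:=CT^Ch^{s-(r+3)/2}.$$
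Decompose $F$ over $\Sigma$ as in Appendix B.2, and set $G(x)=\int_\Sigma(\chi_TF_\omega)(\omega\cdot x)\,d\omega$. By (B.1), $\int_\Sigma\|F_\omega\|_{H^2}^2\,d\omega\le CA^2$, so $|G|\le CA$. Also $G(x)=F(x_V)$ when $|x_V|\le T$. Hence
$$\|f^*-G\|\le CT^Ch^s+C(1+A)e^{-T^2/8}.$$
Finally, (B.2) and Cauchy–Schwarz give
$$|\mathbb E[\phi G]|=\Big|\int_\Sigma\int(\chi_TF_\omega)''(\tau)\,\sqrt{1+\tau^2}\;\Phi^\phi(\omega,\tau)\,d\tau\,d\omega\Big|\le CT^CA\,h^{(r+3)/2}\le CT^Ch^s.\qquad∎$$

### B.4 Fast approximation forces smoothness

For unit vectors $\omega,\omega'$, write $\pi_\omega\omega'=\omega'-(\omega\cdot\omega')\omega$.

**Lemma B.3.** *Let $k\ge1$ and $\mu\le C\,\nu\otimes p$. Suppose that $\nu\{\omega':|\pi_\omega\omega'|\le h\}\le Ch^{k-1}$ for all unit $\omega\in V$ and all $h>0$. If $\mathcal E_m(\mu)=\mathcal O(m^{-\alpha})$, then $g\in H^{s'}_{\rm loc}$ for every $s'<\alpha k/2$.*

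*Proof.* Fix $\psi(x)=\psi_1(x_V)\psi_2(x_\perp)$, smooth and supported in a centered ball $B_R$, with $\int\psi_2=1$. For small $h$, put $m=\lfloor c_0h^{-k}\rfloor$, where $c_0$ is a small constant. Let $f=\sum_jc_j\sigma(\omega_j\cdot x-\tau_j)$ be the projection of $f^*$ on the span of $m$ neurons drawn from $\mu$. In particular, $\|f\|\le\|f^*\|$.

**The coefficients are polynomially bounded.** Since $p$ is bounded, with probability $1-\mathcal O(1/m)$ we have $|\tau_j\,\omega_j\cdot\omega_i-\tau_i|\ge m^{-3}$ for all $i\ne j$. Call this event $\mathcal S$.

On $\mathcal S$, all neurons but the $j$-th are affine on the ball of radius $m^{-3}$ around $\tau_j\omega_j$. On that ball, the $j$-th is at $L^2(dx)$-distance $cm^{-3-3d/2}$ from the affine functions. Thus $|c_j|\le Cm^{3+3d/2}$ whenever $|\tau_j|\le R$. The remaining neurons add up to an affine function on $B_R$. By subtraction, its coefficients are $\mathcal O(m^{C_0})$, where $C_0=4+3d/2$.

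**Most hyperplanes see a smooth network.** Let $\mathcal RF(\omega,\tau)=\int_{\omega^\perp}F(\tau\omega+y)\,dy$ be the Radon transform. Fix a unit $\omega\in V$ and $\tau\in\mathbb R$. Call this pair *free* if no $j$ satisfies both
$$|\pi_\omega\omega_j|\le h\qquad\text{and}\qquad|\tau\,\omega\cdot\omega_j-\tau_j|\le(R+1)h.$$
It fails to be free with probability at most $Cmh^k$. So, with probability at least $1/2$, the pair is free and $\mathcal S$ holds. On that event, for every integer $J\geq1$,
$$|\partial_\tau^J\mathcal R(\psi f)(\omega,\tau')|\le C_J\,m^{C_0}h^{-J}\qquad\text{for }|\tau'-\tau|\le h.\tag{B.3}$$

To see this, consider a neuron with $|\tau_j|\le R$. If $|\pi_\omega\omega_j|\le h$, freeness makes it affine on the region of integration. Otherwise, translate $y$ by $-\tau'(\omega\cdot\omega_j)\,\pi_\omega\omega_j/|\pi_\omega\omega_j|^2$. This removes $\tau'$ from the ReLU, so each derivative falls on $\psi$ and costs a factor $C/h$.

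**Conclusion.** Fix $\epsilon>0$ and put $t=h^{1+\epsilon}$. Let $\Delta$ be the $J$-th finite difference in $\tau$ with step $t$. Choose $J\ge r$ so large that (B.3) gives $|\Delta\mathcal R(\psi f)(\omega,\tau)|^2\le Cm^{-\alpha}$. Since $f^*$ is deterministic, we obtain at every $(\omega,\tau)$
$$|\Delta\mathcal R(\psi f^*)|^2\le4\,\mathbb E\big|\Delta\mathcal R\big(\psi(f^*-f)\big)\big|^2+Cm^{-\alpha}.$$
Integrate over unit $\omega\in V$ and $|\tau|\le R+1$, outside which the left side vanishes. By the Fourier slice theorem,
$$\iint|\Delta\mathcal RF|^2\,d\tau\,d\omega=c\int_V|\hat F(\xi)|^2\,|2\sin(t|\xi|/2)|^{2J}\,|\xi|^{1-r}\,d\xi.$$
The multiplier is at most $Ct^{r-1}$ everywhere, and at least $ct^{r-1}$ where $1\le t|\xi|\le2$. Increasing $J$ if necessary, we may replace the additive error $m^{-\alpha}$ above by $t^{r-1}m^{-\alpha}$.

On $V$, the function $\hat F$ is the Fourier transform of $\int F\,dx_\perp$. For $F=\psi f^*$, this integral is $\psi_1g$. For $F=\psi(f^*-f)$, its $L^2$ norm is at most $C\|f^*-f\|$. Therefore
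$$\int_{1\le t|\xi|\le2}|\widehat{\psi_1g}|^2\le Cm^{-\alpha}\le Ct^{\alpha k/(1+\epsilon)}.$$
Summing over dyadic $t$ shows that $\psi_1g\in H^{s'}$ whenever $2s'<\alpha k/(1+\epsilon)$. Both $\psi_1$ and $\epsilon$ were arbitrary. ∎

## C Proofs of the main results

We use the inclusion theorem of Aronszajn (1950): the RKHS of $k$ is contained in that of $k'$ if and only if $k\preceq Ck'$ for some $C$.

### C.1 Proof of Theorem 3.1

**Training is bi-Lipschitz.** Consider the cone $\mathcal C=\{(a,\theta):|a|\le|\theta|,\ \theta\ne0\}$ and the $1$-homogeneous field $X_j(a,\theta)=(\Phi_j(\theta),a\nabla\Phi_j(\theta))$. By Lemma A.1, there is $\ell_j=C\eta_j\|f^*-f_j\|_*$ such that $\eta_j|\nabla\Phi_j|\le\ell_j$ and $\eta_jX_j$ is $\ell_j$-Lipschitz on $\mathcal C$. Choose $c_d$ so that $\ell_j\le1/2$.

If step $j$ sends $(a,\theta)\in\mathcal C$ to $(a',\theta')$, then $|\theta'-\theta|\le\ell_j|\theta|$. Euler's identity $\theta\cdot\nabla\Phi_j=\Phi_j$ also gives
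$$|\theta'|^2-a'^2\ge(|\theta|^2-a^2)\big(1-\eta_j^2|\nabla\Phi_j(\theta)|^2\big)\ge0.$$
So the training map $\mathsf T:(a^0,\theta^0)\mapsto(a^t,\theta^t)$ preserves $\mathcal C$. It is $1$-homogeneous and $\Lambda$-bi-Lipschitz, with $\Lambda=\exp(2\sum_j\ell_j)$. Moreover, $\Lambda^{-1}\le|\theta^t|/|\theta^0|\le\Lambda$.

Under gradient flow, $|\theta|^2-a^2$ is conserved, and Grönwall's inequality gives the same properties. The loss does not increase, so $|\nabla\Phi_t|\le\|f^*\|$. Hence $\|f_t\|_*\le\mathbb E|\theta^t|^2\le e^{2t\|f^*\|}$, and the integral in the statement is finite.

**Upper bound.** For $E\subset\mathbb S^d$, let $A$ be the set of points of $\mathcal C$ with $|\theta^0|\le1$ and $\theta^t/|\theta^t|\in E$. By homogeneity, $\mathrm{vol}(A)=v_d\,\mu_t(E)$, where $v_d=\mathrm{vol}\{|a|\le|\theta|\le1\}$. The image $\mathsf T(A)$ lies in $\{|a|\le|\theta|\le\Lambda,\ \theta/|\theta|\in E\}$, which has volume $v_d\Lambda^{d+2}\mu_0(E)$. Since $\mathsf T^{-1}$ is $\Lambda$-Lipschitz, $\mu_t\le\Lambda^{2d+4}\mu_0$.

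**Lower bound.** For fixed $a^0$, the map $\theta^0\mapsto\theta^t/|\theta^t|$ on $\mathbb S^d$ is $2\Lambda^2$-Lipschitz. Interpolating between iterates gives a homotopy to the identity, so the map is onto. Lemma B.1 yields $\mu_t\ge(2\Lambda^2)^{-d}\mu_0$.

The kernel $k_t$ weights each normalized neuron by $|\theta^t|^2\in[\Lambda^{-2},\Lambda^2]$, which gives the kernel bounds. The bounds on $\mu_t$ pass to $\nu_t$ and hence to $\tilde\mu_t$. ∎

### C.2 Proof of Theorem 4.2

**Bounds valid for every $\eta$.** By Lemma A.1, $|\theta^1|\le C$. For $|a|$ small enough we have $|\theta^1-\theta^0|\le1/2$, and the lower-bound argument of Appendix C.1 applies. It gives
$$k_1\succeq ck_0,\qquad\mathbb P\big(\omega^1\in E,\ |w^1|\ge\tfrac14\big)\ge c\,\nu_0(E).\tag{C.1}$$

Next, $\mathbb P(|1+\eta a\kappa|\le\delta\mid\theta^0)\le2\delta$, because for $\delta<1/2$ the event requires $\eta|\kappa|\ge1/2$. By (4.1), $|\omega^1_\perp|\le h$ implies $|1+\eta a\kappa|\le Ch/|w_\perp|$. As $d-r\ge2$, we have $\mathbb E|w_\perp|^{-1}<\infty$. Thus $\nu_1(|\omega_\perp|\le h)\le Ch$.

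**Below the threshold.** If $\eta<\eta_*$, then $|w_\perp^1|\ge(1-\eta/\eta_*)|w_\perp|$. The tube therefore has mass at most $\mathbb P(|w_\perp|\le Ch)\le Ch^{d-r}$. The reverse bound follows from (C.1).

**Above the threshold.** If $\eta>\eta_*$, the open set $\{\eta|\kappa|>1\}$ is nonempty. By analyticity it contains a closed ball $\mathcal B$ of pairs $(u,\tau)$ on which $D\ne0$. Given $(u,\tau)\in\mathcal B$, the variable $\lambda=1+\eta a\kappa$ has density at least $c$ on a fixed interval $[-\lambda_0,\lambda_0]$, and
$$w^1=\lambda w-(1-\lambda)D/\kappa.\tag{C.2}$$
For $\lambda_0$ small, $|w_V^1|\ge c$ and $|w^1_\perp|\asymp|\lambda|$ on this interval. Hence
$$\mathbb P\big(|\omega_\perp^1|\le h,\ |w^1|\ge c\big)\ge ch.\tag{C.3}$$

**Strict inclusion.** By (C.1), $\mathcal H_0\subset\mathcal H_1$. Suppose that they are equal. Then $k_1\preceq Ck_0$, that is,
$$\mathbb E\big[|\theta^1|^2\,\Theta(\theta^1/|\theta^1|)^2\big]\le C\int\Theta^2\,d\mu_0$$
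for all $\Theta$ in the closed span, in $C(\mathbb S^d)$, of the functions $\theta\mapsto\sigma(\theta\cdot\tilde x)$.

Rescaling and sending $x$ to infinity shows that this span contains $\sigma(\pm w\cdot x)$. It therefore contains $w\cdot x$, and so also $|\theta\cdot\tilde x|+b$. The functions $|\theta\cdot\tilde x|$ equal one at $\theta=(0,1)$. They span a dense subspace of the even continuous functions, because the cosine transform is injective on even measures. So every even continuous $\Theta$ with $\Theta(0,1)=0$ is admissible.

Take $0\le\Theta\le1$ equal to one on $\{|w_\perp|\le h,\ |w|\ge c'\}$ and supported in $\{|w_\perp|\le2h,\ |w|\ge c'/2\}$, with $c'$ small. Then (C.3) gives $ch\le Ch^{d-r}$, which fails as $h\to0$. ∎

### C.3 Proof of Theorem 4.3

At initialization, $a$, $u$, $\tau$ and $e=w_\perp/|w_\perp|$ are independent, and $e$ is uniform.

**The case $r=1$.** On $\mathcal B$, the vector $-D/\kappa$ points to a fixed pole, $w^*$ or $-w^*$. By (C.2), the angle between $w^1$ and this pole is a Lipschitz function of $\lambda\in[0,\lambda_0]$ whose range contains $[0,c]$, uniformly on $\mathcal B$. The direction of $w_\perp^1$ is $e$. Under $\nu_V$ the polar angle is uniform, so Lemma B.1 gives (4.2) on a cap around the pole. On the rest of that hemisphere, $\nu_V\le C\nu_0$ and (C.1) applies.

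**Links with a peak.** Changing the sign of $g$ amounts to changing the sign of $a$, so we may assume that no sign change is needed. By (A.1), there are $\tau_0$ and $\delta_0>0$, independent of $d$, such that for $\tau\in[\tau_0,\tau_0+1]$ the set $O_\tau=O/\tau$ has these properties:

- It lies in $\{|u|\le1/2\}$.
- On its closure, $\kappa$ has the sign of $\bar g$ on $O$, and $|\kappa|\ge\delta_0$.
- The maximum of $\Psi(\cdot,\tau)$ on its closure exceeds the maximum on its boundary by at least $\delta_0$.

Fix such a $\tau$ and let $\eta\ge\eta_g:=2/\delta_0$. By (4.1), $w^1/(\eta a)=v+\rho e$, where
$$v=\nabla_u\Psi+\beta u,\qquad\rho=\beta\sqrt{1-|u|^2},\qquad\beta=|w|\Big(\frac1{\eta a}+\kappa\Big).$$

We claim that every $(v,\rho)$ in a small ball around the origin is attained. For small $(v,\rho)$, the function
$$u\mapsto\Psi(u,\tau)-v\cdot u-\rho\sqrt{1-|u|^2}$$
has an interior maximum in $O_\tau$. Its first-order condition is the equation for $v$ with $\beta=\rho/\sqrt{1-|u|^2}$. This value of $\beta$ corresponds to $\eta a=(\beta/|w|-\kappa)^{-1}$. For small $\rho$, this has a fixed sign and satisfies $c\le|\eta a|\le2/\delta_0$. In particular $|a|\le1$, which proves the claim.

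For $|u|\le1/2$ and $a$ in this range, the map $(u,a)\mapsto(v,\rho)$ is Lipschitz and $(u,a)$ has a density bounded below. All these bounds are uniform in $\tau$. By Lemma B.1, the law of $(v,\rho)$ on this event dominates a multiple of Lebesgue measure on a centered ball. Restrict to a spherical shell inside the ball. There $|w^1|\ge c$, and the direction of $\pm(v+\rho e)$ has law $\nu_V$. ∎

### C.4 Proof of Theorem 4.4

The space $\tilde{\mathcal H}_1$ consists of the integrals $\iint q(\omega,\tau)\sigma(\omega\cdot x-\tau)\,d\tau\,d\nu_1(\omega)$ with $\iint q^2\,(1+\tau^2)\,p^{-1}\,d\tau\,d\nu_1<\infty$. Multiplying each ridge profile by a cutoff shows that its restriction to $\Omega$ consists of the functions
$$f(x)=\int F_\omega(\omega\cdot x)\,d\nu_1(\omega),\qquad\int\|F_\omega\|^2_{H^2(\mathbb R)}\,d\nu_1<\infty.\tag{C.4}$$

**First inclusion.** Let $F\in\mathcal W_V$. The reciprocal of the weight is integrable, so $\hat F\in L^1$. Decompose $F$ over $S_+$ as in Appendix B.2, with $d\omega=d\nu_0$. By (4.2), $\nu_0|_{S_+}=\varrho\,\nu_1$ with $\varrho\le C|\omega_\perp|^{d-r-1}$. So $F$ has the form (C.4) with profiles $\varrho F_\omega$, and (B.1) gives
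$$\int\|\varrho F_\omega\|_{H^2}^2\,d\nu_1=\int_{S_+}\|F_\omega\|_{H^2}^2\,\varrho\,d\nu_0\le C\int|\xi|^r\langle\xi\rangle^4|\xi_\perp|^{d-r-1}|\hat F|^2\,d\xi<\infty.$$

**An angular estimate for $r=1$.** Given $\theta^0$, the weight $w^1$ moves along a line in the plane spanned by $w^*$ and $e$ as $a$ varies. Let $\vartheta,\vartheta^1\in\mathbb R/\pi\mathbb Z$ be the angles of $w$ and $w^1$ in this plane. Either $\vartheta^1=\vartheta$ for almost every $a$, or $a\mapsto\vartheta^1$ is injective with
$$\Big|\frac{d\vartheta^1}{da}\Big|=\frac{|w\wedge w^1|}{|a|\,|w^1|^2}\ge c\,|w|\,|\sin(\vartheta^1-\vartheta)|.$$
In both cases, for an interval $I$ of length $h\le1/2$,
$$\mathbb P(\vartheta^1\in I\mid\theta^0)\le C|w|^{-1}\min\{1,\ h/\mathrm{dist}(\vartheta,I)\}.$$
The angle $\vartheta$ has a bounded density and is independent of $|w|$, and $\mathbb E|w|^{-1}<\infty$. Hence $\mathbb P(\vartheta^1\in I)\le Ch\log(1/h)$.

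Suppose now that $\mathrm{dist}(\xi,\mathbb R\omega)\le1$. This confines the polar angle of $\omega$ to two intervals of length $C/\langle\xi\rangle$. It also confines the direction of $\omega_\perp$ to two caps of radius $C/\langle\xi_\perp\rangle$ in $\mathbb S^{d-2}$. Since $\nu_1$ is invariant under orthogonal maps of $V^\perp$,
$$\nu_1\big(\mathrm{dist}(\xi,\mathbb R\omega)\le1\big)\le C\,\frac{\log(2+|\xi|)}{\langle\xi\rangle\,\langle\xi_\perp\rangle^{d-2}}.\tag{C.5}$$

**Second inclusion.** Let $f$ be as in (C.4). Choose a Schwartz function $\psi$ that does not vanish on $\bar\Omega$, with $\hat\psi$ supported in the unit ball. Then $\widehat{\psi f}(\xi)=c\iint\hat F_\omega(\rho)\hat\psi(\xi-\rho\omega)\,d\rho\,d\nu_1$. By Cauchy–Schwarz and (C.5),
$$|\widehat{\psi f}(\xi)|^2\le C\,\frac{\log(2+|\xi|)}{\langle\xi\rangle^5\langle\xi_\perp\rangle^{d-2}}\iint\langle\rho\rangle^4|\hat F_\omega(\rho)|^2\,|\hat\psi(\xi-\rho\omega)|\,d\rho\,d\nu_1.$$
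The double integral is integrable in $\xi$, so $\psi f\in\mathcal W_V^{\log}$.

The weight $W$ of this space satisfies $W(\xi+\xi')\le C\langle\xi'\rangle^CW(\xi)$, so the space is stable under multiplication by functions in $C_c^\infty$. Multiply by one that equals $1/\psi$ on $\Omega$. ∎

### C.5 Proof of Theorem 5.1

We may assume that $m$ is large. Put $T=\log m$ and $h=(m^{-1}\log^{d+2}m)^{1/(r+1)}$. Couple each neuron with an *ideal* neuron, which has the same initialization and fresh offset but takes the population step (4.1). The ideal neurons are independent with law $\tilde\mu_1$.

**The ideal neurons fill the tube.** Cover the $h$-neighborhood of $M_T$ by $\mathcal O(h^{-d})$ balls of radius $\delta h/4$ centered in it, with $\delta$ from Lemma B.2. On these balls, $\omega\in S_+$ and $|\omega_\perp|\le CTh$. By (4.2), an ideal neuron falls in a given ball and has $|w^1|\ge c$ with probability at least
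$$c\,h^d\,(Th)^{-(d-r-1)}\ge c\,m^{-1}\log^2m.$$
So, with probability $1-\mathcal O(m^{-2})$, every ball contains such a neuron.

**The actual neurons are close to the ideal ones.** There are two errors.

First, the label term of (2.1) is an empirical mean of uniformly sub-exponential vectors. As $n\ge m$, Bernstein's inequality and a union bound show that it deviates from its mean by at most $C\sqrt{\log m/m}$ for all $j$, with probability $1-\mathcal O(m^{-2})$.

Second, the initial output $f$ contributes at most $\eta\|f\|_*\cdot\frac1n\sum_i|\tilde x_i|^2$. With probability $1-\mathcal O(m^{-2})$, the average is at most $2(d+1)$ and $\|f\|_*\le C\sqrt{\log m/m}$. The last bound follows from Hoeffding's inequality on a $1/m$-net of $\mathbb S^d$.

Both errors are $o(h)$. Since the selected neurons have $|w^1|\ge c$, their directions also move by $o(h)$.

**The risk.** Lemma B.2 now applies to the ideal neurons and to the actual ones. As $2s/(r+1)\le2$, the exceptional events are negligible. For both families, the expected squared distance from $f^*$ to the span is therefore at most $Cm^{-2s/(r+1)}\log^Cm$.

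Finally we use Györfi et al. (2002, Theorem 11.3). For a fixed linear space $\mathcal F$ of dimension at most $m$ and a regression function bounded by $L$, least squares clipped at $L$ satisfies
$$\mathbb E\|\hat f-f^*\|^2\le C\max\{\mathrm{Var}\,\varepsilon,L^2\}\,\frac{m(1+\log N)}N+8\inf_{F\in\mathcal F}\|F-f^*\|^2,\tag{C.6}$$
with $C$ universal. Apply this conditionally on the features. ∎

### C.6 Proof of Theorem 5.2

Part 2 is the bound for ideal neurons in Appendix C.5, applied with every $s'<s$.

If $\mu\ge c\mu_0$, the same covering argument with $h=(m^{-1}\log^2m)^{1/d}$ gives $\alpha(\mu)\ge2s/d$. By Theorem 3.1 and (C.1), this applies to all the laws in parts 1 and 3.

Lemma B.3 gives $\alpha(\mu)\le2s/k$. In part 1 its hypothesis holds with $k=d$, by Theorem 3.1. If $r=1$, the set in that hypothesis is the tube $\{|\omega_\perp|\le h\}$. Theorem 4.2 then gives $k=d$ for $\eta<\eta_*$ and $k=2$ for $\eta>\eta_*$. In the latter case, Theorem 4.3 and part 2 supply the matching bound. ∎

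### C.7 Proof of Proposition 5.3

In this proof, constants do not depend on $d$.

**Focusing.** Uniformly for $\tau\in[1,2]$, as $u\to0$,
$$Q(u,\tau)=\mathbb E[g'(Z)]\,u\tau+\mathcal O(u^2),\qquad D=\mathbb E[g'(Z)]\,\mathbb P(Z>\tau)\,w^*+\mathcal O(|u|).$$
With probability at least $c$, we have $\sqrt d\,u\in[1,2]$, $\tau\in[1,2]$ and $|w|\in[1/2,2]$. For $d\ge C$, this gives $\eta|\kappa|\asymp1$.

Hence, with probability at least $c\epsilon^3$, we also have $|1+\eta a\kappa|\le\epsilon^3$. By (4.1), the ideal neuron then satisfies
$$|a|\asymp1,\qquad|w^1|\asymp\eta,\qquad|\omega^1+w^*|\le C\epsilon^3.\tag{C.7}$$

**Approximation.** Let $T=1+2\sqrt{\log(1/\epsilon)}$. Interpolate $z\mapsto g(-z)$ linearly on $\epsilon\mathbb Z\cap[-T,T]$, and bring the interpolant to zero over a unit interval at each end. The result has the form $\sum_ic_i\sigma(z-t_i)$, with at most $C\epsilon^{-2}$ terms, $|c_i|\le C$ and $|t_i|\le T+1$. Its Gaussian $L^2$ error is at most $C\epsilon$.

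A fresh offset falls within $\epsilon^3$ of a given $t_i$ with probability at least $\epsilon^3\varphi(T+2)\ge c\epsilon^7$. Thus, except with probability $C\epsilon^{-2}e^{-c/\epsilon}\le C\epsilon^2$, every knot has a neuron with such an offset that satisfies (C.7). We choose these neurons independently of the data.

**Sampling error.** For each chosen neuron, the label term of the gradient has mean squared error at most $Cd/n$. Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. Uniformly over neurons, the initial output contributes a vector of squared norm at most $\|\hat\Sigma\|_{\rm op}\cdot\frac1n\sum_if(x_i)^2$. This has expectation at most $C/m$, because $\mathbb Ef(x)^2\le(1+|x|^2/d)/m$ and $\mathbb E\|\hat\Sigma\|^2_{\rm op}\le C$ for $n\ge d$.

By (C.7), each chosen direction therefore moves by at most $C\epsilon^3$ in root mean square. Moreover,
$$\|\sigma(\omega\cdot x-\tau)-\sigma(\omega'\cdot x-\tau')\|\le|\omega-\omega'|+|\tau-\tau'|.$$
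So the chosen neurons, with coefficients $c_i$, approximate $f^*$ with root mean squared error at most $C\epsilon+C\epsilon^{-2}\epsilon^3\le C\epsilon$. The bound (C.6) completes the proof. ∎
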